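\documentclass[twoside]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\cD}{\mathcal D}
\newcommand{\half}{\tfrac12}

\begin{document}
\title{\bf Multiple Online Leasing for a Group of Varying Size:\\
the Optimal Additive Constant and a Modified\\ Golden Section Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hu, Luo and Xu showed that a fixed group of $m$ skiers should buy skis at
the harmonic-type golden section points. Its deterministic competitive ratio
then decreases from $2$ towards $e/(e-1)$ as $m$ grows. We ask how much of this
advantage survives when skiers come and go. Time is continuous, skis cost $s$ a
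pair and are shared and permanent, and the size of the group has no upper bound.

For arbitrary integer demand, we give a deterministic strategy whose cost is at
most $e/(e-1)$ times the optimum plus $\sigma s$, and we prove that neither
constant can be lowered. Here $\sigma=1-\theta/(e-1)=0.67475\ldots$, where
$\theta\in(0,1)$ solves $e^\theta-\theta/e=\cosh1$. The lower bound comes from
inputs that alternate a single latecomer with a large party.

If at least $m$ people ski whenever anyone does, the optimal deterministic ratio
without an additive term is $e/(e-1)+(0.8926\ldots)/m+O(m^{-3/2})$. It exceeds
the golden section ratio for every $m\ge2$. For $2\le m\le5$ we determine it
exactly, by adding one term to the harmonic-type golden section equation. For two
skiers it is $1.8732\ldots$, compared with $(5+\sqrt5)/4=1.8090\ldots$ for a
fixed pair. The modified equation gives a lower bound for every $m\ge2$, but this
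bound is not attained when $m$ is large.
\end{abstract}

\noindent{\bf Keywords:} Online leasing, Multiple online leasing, Varying demand,
Harmonic-type golden section, Budget strategy, Competitive analysis, Additive
constant

\section{Introduction}

A group of skiers can do what a single skier cannot: it can spread its purchases
over time. For a group that never changes, the best way to do so is a
higher-dimensional golden section \cite{HLX}. A skier who joins later, however,
poses a new rent-or-buy problem for a single pair of skis, and this can happen
any number of times. We determine the reserve that a deterministic strategy must
keep against such latecomers.

\subsection{Ski Rental and Multiple Online Leasing}

A pair of skis can be rented at rate $1$ or bought for $s$, and the duration of
use is unknown. In continuous time the optimal competitive ratio is $2$ for
deterministic strategies (Karlin et al.\ \cite{KMRS}) and $e/(e-1)$ for
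randomized ones (Karlin et al.\ \cite{KMMO}). The second ratio is also achieved
by buying a divisible asset along an exponential curve (see Buchbinder and Naor
\cite{BN}).

Hu, Luo and Xu \cite{HLX} considered $m$ pairs needed for one common duration.
They proved that the optimal deterministic ratio is $\alpha_m=1+\varphi$, where
$\varphi>0$ solves the harmonic-type golden section equation
\begin{equation}\label{harm}
\frac1{m\varphi}+\frac1{m\varphi+1}+\cdots+\frac1{m\varphi+m-1}=1 .
\end{equation}
They also showed that the optimal strategy is unique and that
$\alpha_m=\frac e{e-1}+\frac1{2m}+O(m^{-2})$.

Varying demand was studied by Wang, Li and Liang \cite{WLL} for reserved cloud
instances. When a reserved instance is free to use, their optimal ratios are $2$
for deterministic and $e/(e-1)$ for randomized strategies. They allow no additive
term, and their lower bounds use a demand of at most one unit. Cosson and
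Massouli\'e \cite{CM} showed that a large team of deterministic agents, all
facing the same metrical task system, can approach the randomized ratio. We know
of no earlier work on the best additive term, or on the best ratio for a given
minimum group size, under varying demand.

\subsection{Double Online Leasing with a Latecomer}

Suppose that two people ski during $[0,s]$. The only strategy with ratio
$\alpha_2=(5+\sqrt5)/4\approx1.809$ buys at times $(\sqrt5-1)s/2$ and $s$, so by
time $s$ it has spent about $3.618s$. Now a third skier joins. If the third pair
is bought after a further time $ts$, the ratio at that moment is about
\[
\frac{3.618+t+1}{2+\min(t,1)}>1.87 .
\]
One latecomer therefore destroys the golden section ratio, although the group
never had fewer than two members. This raises two questions.

$\bullet$ If the demand varies arbitrarily, what is the least additive term with
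which a deterministic strategy achieves the ratio $e/(e-1)$?

$\bullet$ If the demand is always either $0$ or at least $m$, what is the optimal
deterministic ratio $\beta_m$ with no additive term?

Rounding up the solution for a divisible asset gives the additive term $s$, so
the difficulty in the first question is the exact value. Let
$\theta=0.558857\ldots$ be the root in $(0,1)$ of $e^\theta-\theta/e=\cosh 1$,
and put
\begin{equation}\label{const}
\sigma=1-\frac{\theta}{e-1}\approx0.674758,\qquad
\mu=\frac{e-e^\theta}{e-1}\approx0.564290 .
\end{equation}
In the model of Section 2.1, the answer to the first question is $\sigma s$
(Theorem \ref{add}). For the second question we prove (Theorem \ref{large}) that
\[
\frac e{e-1}\Big(1+\frac\mu m\Big)-O(m^{-3/2})\ \le\ \beta_m\ \le\
\frac e{e-1}\Big(1+\frac\mu m\Big).
\]
We also find $\beta_2,\dots,\beta_5$ exactly (Theorem \ref{small}). For example,
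$\beta_2=1+\omega/2$, where $\omega$ is the positive root of
$\omega^3+3\omega^2-6\omega-4=0$. We do not determine $\beta_m$ exactly for
$m\ge6$.

\subsection{Content and Organization}

$\bullet$ {\bf Section 2} states the model, gives an optimal strategy, and
reduces its analysis to groups that only grow.

\noindent$\bullet$ {\bf Section 3} proves that a reserve of $\sigma$ suffices
against every pattern of arrivals.

\noindent$\bullet$ {\bf Section 4} constructs the matching adversary and derives
the additive constant and the ratio for large groups.

\noindent$\bullet$ {\bf Section 5} treats the modified golden section equation
and small groups.

\noindent$\bullet$ {\bf Section 6} summarizes the results and lists open
questions.

\section{Multiple Online Leasing with Varying Demand}

\subsection{Problem Statement and Competitive Analysis Model}

We rescale time and money so that $s=1$. An {\it input} is a right-continuous
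step function $d:[0,\infty)\to\{0,1,2,\dots\}$ with finitely many jumps. Let
$\cD_m$ be the set of inputs with values in $\{0\}\cup\{m,m+1,\dots\}$, so that
$\cD_1$ contains all inputs. A deterministic online strategy owns $b(t)$ pairs at
time $t$, where $b$ is nondecreasing and integer-valued, and $b(t)$ depends only
on the input up to time $t$. If skiing ends at time $T$, the strategy pays
\[
C_{ALG}(T)=b(T)+\int_0^T(d(t)-b(t))^+\,dt .
\]

We divide the demand into {\it levels} $j=1,2,\dots$. Let $U_j(t)$ be the amount
of time in $[0,t]$ during which $d\ge j$. The {\it age} of level $j$ is
$x_j(t)=\min(1,U_j(t))$. The offline optimum buys the levels of age $1$ at the
outset and rents the others, so
\[
C_{OPT}(T)=\sum_j x_j(T).
\]
Level $j$ is {\it mature} if $x_j=1$, and {\it active} if $j\le d$ and $x_j<1$.
We write $n(t)$ for the number of mature levels and $N(t)$ for the number of
active levels.

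Let $\alpha=1+\varphi>1$ and $c\ge0$. A strategy is {\it $(\alpha,c)$-competitive
on $\cD_m$} if $C_{ALG}(T)\le\alpha C_{OPT}(T)+c$ for all inputs in $\cD_m$ and
all $T$. Thus $\beta_m$ is the infimum of the $\alpha$ for which an
$(\alpha,0)$-competitive strategy on $\cD_m$ exists. We put
\[
\varphi_*=\frac1{e-1}\approx0.581977,\qquad \alpha_*=1+\varphi_*=\frac e{e-1}.
\]

\subsection{The Budget Strategy}

Each active level raises the permitted cost at rate $\alpha$, and uses up $1$ of
this as rent until it is bought. We therefore define the {\it budget} $W$ by
$W(0)=c$ and
\begin{equation}\label{ode}
W'(t)=G(t,W(t)),\qquad
G(t,z)=\sum_{j\text{ active at }t}\big(\varphi+\mathbf 1[j\le z]\big).
\end{equation}
Derivatives are taken from the right. The solution is continuous, nondecreasing
and piecewise linear.

\medskip\noindent{\bf Budget Strategy ($BS$).} At time $t$, own $\fl{W(t)}$
pairs.\medskip

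For constant demand $m$, with $\alpha=\alpha_m$ and $c=0$, this is the control
and balancing strategy of \cite{HLX}. The principle of buying as soon as the
target ratio permits is not new: it appears in Augustine et al.\ \cite{AIS} and
in the tight profiles of Lotker et al.\ \cite{LPR}. Our task is to decide for
which $(\alpha,c)$ it succeeds.

\begin{lemma}\label{comp}
Let $V$ be locally Lipschitz on $[t_0,\infty)$. If $V(t_0)\le W(t_0)$ and
$V'\le G(t,V)$ almost everywhere, then $V\le W$. The same holds with all three
inequalities reversed.
\end{lemma}

\begin{proof}
Otherwise there is a time $t$ with $V(t)=W(t)$ and $V>W$ just after $t$. The
smaller function is nondecreasing and both are continuous, so they have the same
integer part just after $t$. Hence $V'\le W'$ there, a contradiction. In the
reversed case $V$ is nondecreasing, and the same argument applies.
\end{proof}

\begin{theorem}\label{opt}
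An $(\alpha,c)$-competitive strategy on $\cD_m$ exists if and only if
$W(t)\ge n(t)$ for all inputs in $\cD_m$ and all $t$. In that case $BS$ is such a
strategy.
\end{theorem}

\begin{proof}
If $W\ge n$ always, then $BS$ never rents a mature level. Its total rent is
therefore $c+\alpha C_{OPT}-W$, and its purchases cost at most $W$.

Conversely, take an $(\alpha,c)$-competitive strategy and put
$V(t)=c+\alpha C_{OPT}(t)-\int_0^t(d-b)^+$. Then $b\le V$, so $V'\le G(t,V)$, and
Lemma \ref{comp} gives $b\le W$. Suppose that $W(t)<n(t)$ for some input. Levels
$1,\dots,m$ have equal ages, so $n(t)\ge m$, and we may continue the input with
the constant demand $n(t)$. From then on $W$ and $C_{OPT}$ are constant, while
the strategy pays rent forever. This is a contradiction.
\end{proof}

\subsection{Reduction to Growing Groups}

\begin{definition}
A {\it run} with $J\ge1$ levels consists of arrival times $a_1\le\dots\le a_J$, a
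starting time $t_0\in[a_1,a_1+1)$ and an initial budget $W(t_0)$. Its demand is
$d(t)=\#\{j:a_j\le t\}$, its ages are $x_j(t)=\min(1,(t-a_j)^+)$, and its budget
follows (\ref{ode}) for $t\ge t_0$. The run ends at $L=a_J+1$, and its
{\it surplus} is $W(L)-J$. The run is

$\bullet$ {\it eager} if $d(t)\ge\min(J,\fl{W(t)}+1)$ for all $t\ge t_0$;

$\bullet$ {\it covered} at time $t$ if $\fl{W(t)}>n(t)$;

$\bullet$ {\it $y$-fresh} if $t_0=a_1$ and $W(t_0)=y$;

$\bullet$ {\it $y$-canonical}, for $1-\varphi<y<1$, if it is $y$-fresh,
$a_1=-(1-y)/\varphi$, and $a_j\ge0$ for $j\ge2$.

\noindent In a canonical run $W(0)=1$, and the first skier is alone before time
$0$.
\end{definition}

\begin{lemma}\label{grow}
Suppose that $W(T)<n(T)$ for some input in $\cD_m$. Then there is an eager run
with $J\ge m$ levels, $t_0=a_1=\dots=a_m=0$, initial budget $c$ and negative
surplus.
\end{lemma}

\begin{proof}
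Let $J=n(T)\ge m$. For $0\le j\le J$, let $\tau_j$ be the first time in $[0,T]$
with $W\ge j$, or $T$ if there is none. Let $\chi(t)$ be the amount of time in
$[0,t]$ during which $d>W$. Before $\tau_j$, the condition $d\ge j$ implies
$d>W$. Between $\tau_{j-1}$ and $T$ the converse holds. Hence $\chi-U_j$ is
nondecreasing on $[0,\tau_j]$ and nonincreasing on $[\tau_{j-1},T]$, and
\[
a_j:=\max_{[0,T]}(\chi-U_j)
\]
is attained at both $\tau_{j-1}$ and $\tau_j$. The $a_j$ are nondecreasing,
vanish for $j\le m$, and satisfy $a_j\le\chi(\tau_{j-1})$.

Consider the run with these arrivals and budget $c$ at time $0$. Denote its ages
and budget by $\tilde x_j$ and $\tilde W$, and let $\tilde\tau_j\le\infty$ be the
first time with $\tilde W\ge j$. For $t\le T$ we have
$\tilde x_j(\chi(t))\le x_j(t)$, with equality at $t=\tau_j$. Integrating
(\ref{ode}) gives
\[
W(t)\ge c+\sum_{i\le J}\Big(\varphi x_i(t)+\big(x_i(t)-x_i(\tau_i)\big)^+\Big),
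\]
and the corresponding formula for $\tilde W$ holds with equality.

We show by induction on $j$ that $\tilde\tau_j\ge\chi(\tau_j)$. If this holds for
all $i<j$, then $\tilde x_i(\tilde\tau_i)\ge x_i(\tau_i)$ for these $i$.
Comparing the two formulas term by term,
\begin{equation}\label{change}
\tilde W(\chi(t))\le W(t)\qquad\text{whenever } t\le\tau_j
\text{ and }\chi(t)\le\tilde\tau_j .
\end{equation}
For $t<\tau_j$ the right side is less than $j$, so the continuous function $\chi$
cannot reach $\tilde\tau_j$ before time $\tau_j$. This completes the induction.

It follows that $a_j\le\tilde\tau_{j-1}$, so the run is eager. Since $\tau_J=T$,
we have $\tilde x_J(\chi(T))=1$, so the run has ended by time $\chi(T)$. Its
budget at that time is less than $J$ by (\ref{change}).
\end{proof}

\begin{lemma}\label{split}
Consider an eager run, an integer $0\le k<J$ and a number $y\ge0$.

$(i)$ For $k\ge1$, let the {\rm head} be the run formed by levels $1,\dots,k$,
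started at $t_0$ with budget $W(t_0)-\varphi\sum_{j>k}x_j(t_0)$. The head is
eager, and its budget is always at most $W-\varphi\sum_{j>k}x_j$.

$(ii)$ Suppose that at some time $t\ge t_0$ we have $n(t)=k$ and
\[
k+y+\varphi\sum_{j>k}x_j(t)\le W(t)<k+1 .
\]
Then the $y$-fresh run formed by levels $k+1,\dots,J$ is eager, and its surplus
is at most that of the given run.

$(iii)$ The hypothesis of $(ii)$ holds if the run is not covered at $t$,
$n(t)=k\ge1$, and the head has surplus at least $y$.
\end{lemma}

\begin{proof}
$(i)$ Apply the reversed form of Lemma \ref{comp} to the head, with
$V=W-\varphi\sum_{j>k}x_j$. The head is eager because its budget is at most $W$.

$(ii)$ Eagerness gives $a_{k+1}\le t$. Up to time $t$ the new run has budget
$y+\varphi\sum_{j>k}x_j<1$. Afterwards its budget obeys the same equation as
$W-k$, and so stays at most $W-k$. Both claims follow.

$(iii)$ We have $W(t)<k+1$, and the head has ended by time $t$. Now use $(i)$.
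\end{proof}

\begin{lemma}\label{canon}
Let $1-\varphi<y<1$. For every eager $y$-fresh run there is an eager
$y$-canonical run with the same number of levels and no larger surplus.
\end{lemma}

\begin{proof}
Shift time so that $W$ reaches $1$ at time $0$. Then $\sum_jx_j(0)=h$, where
$h=(1-y)/\varphi<1$. Put $\tilde a_1=-h$ and $\tilde a_j=\max(a_j,0)$ for
$j\ge2$. This transfers all the age accumulated by time $0$ to level $1$.

Let $A=\sum x_j$ and $\tilde A=\sum\tilde x_j$. Since $z\mapsto\min(1,z+t)$ is
concave, $\tilde A(t)\le A(t)$ for $t\ge0$. Put
$V=\tilde W+\alpha(A-\tilde A)$, so that $V\ge\tilde W\ge1$ and $V(0)=W(0)$. For
$t\ge0$, a level $j\ge2$ that is active in the old run is active in the new one.
Therefore
\[
V'=\alpha N-\#\{j>\tilde W:\ j\text{ is active in the new run}\}\le G(t,V).
\]
Lemma \ref{comp} gives $\tilde W\le W$. The two demands agree for $t\ge0$, so the
new run is eager.
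\end{proof}

\section{A Sufficient Reserve}

\subsection{The Reserve and Its Equation}

Let $F(x)=\varphi_*(e^x-1)$. This is the fraction of a divisible asset that the
optimal strategy owns at age $x$ (see \cite{BN} or \cite[Section 6]{HLX}). Define
\[
X=\sum_jF(x_j),\qquad D=W-X,\qquad w=W-\fl W,\qquad
\varepsilon=\alpha-\alpha_* .
\]
We call $D$ the {\it reserve}. At the end of a run it equals the surplus. By
(\ref{const}) and the equation for $\theta$,
\begin{equation}\label{ident}
\sigma=1-\varphi_*\theta,\qquad \mu=1-F(\theta),\qquad
\sigma-\half=e\,(\mu-\half).
\end{equation}

In a run, $X'=\varphi_*N+X-n$. If $n\le\fl W\le d$, then
$W'=\varphi N+\fl W-n$, and hence
\begin{equation}\label{dD}
D'=\fl W-X+\varepsilon N=D-w+\varepsilon N .
\end{equation}
Integration gives
\begin{equation}\label{intD}
e^{-T}\big(D(T)-\half\big)=D(0)-\half
+\int_0^Te^{-t}\big(\half-w+\varepsilon N\big)\,dt .
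\end{equation}
The condition $\fl W\le d$ holds in every eager run of surplus less than $1$.
Without it, (\ref{dD}) and (\ref{intD}) still give upper bounds for their left
sides.

Everything thus depends on how far the sawtooth $w$ can exceed its natural mean
$\half$. A {\it cycle} is a maximal time interval on which $\fl W$ is constant.

\begin{lemma}\label{saw}
$(i)$ If $w(t)\le t/\ell$ on $[0,\ell)$, then
$\int_0^\ell e^{-t}(\half-w)\,dt\ge\frac{\ell^2}{12}e^{-\ell/2}$. In particular,
$\int e^{-t}(\half-w)\,dt\ge0$ over any interval on which $W$ is convex and starts
at an integer.

$(ii)$ Let $z:[0,T]\to[0,1)$ have a positive piecewise constant slope $\rho$ and
jump only from $1$ to $0$. Put $\psi=e^{-t}/\rho$ and
$g=z(1-z)/2\in[0,\frac18]$. Then
\[
\int_0^Te^{-t}(\half-z)\,dt=\psi(T-)g(T)-\psi(0)g(0)-\int_{(0,T)}g\,d\psi .
\]
\end{lemma}

\begin{proof}
$(i)$ With $u=\ell/2-t$, the integral is at least
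$e^{-\ell/2}\ell^{-1}\int_{-\ell/2}^{\ell/2}u\sinh u\,du$, and $u\sinh u\ge u^2$.
If $W$ is convex, then on each cycle, including an incomplete last one, $w$ lies
below its chord.

$(ii)$ The function $g$ is continuous and $g'=(\half-z)\rho$. Integrate by parts.
\end{proof}

\subsection{The First Unit of Time after a Purchase}

In the next two lemmas $\alpha=\alpha_*$ and $\varphi=\varphi_*$, and we write
$\rho_*=1+2\varphi\approx2.16395$. If an eager run is covered and $W<J$, then at
least one bought level and one unbought level are active. In that case $N\ge2$
and $W'\ge\rho_*$.

\begin{lemma}\label{first}
Suppose that an eager $\sigma$-canonical run is covered on $[0,L)$ and has surplus
less than $\sigma$. Then $L\ge1$ and $D(1)\ge\sigma$.
\end{lemma}

\begin{proof}
Level $1$ has age $\theta$ at time $0$ and matures at
$t_1=1-\theta\approx0.441143$. If $J=1$, the surplus is $\alpha t_1>0.69>\sigma$.
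So $J\ge2$ and $L\ge1$. Since $D(0)=\mu$, by (\ref{ident}) and (\ref{intD}) it
suffices to prove
\begin{equation}\label{goal}
\int_0^1e^{-t}(\half-w)\,dt\ge0 .
\end{equation}

No other level matures before time $1$. Hence the slope $S(t)$ of
$W(t)-\alpha\min(t,t_1)$ is nondecreasing on $[0,1)$, and it rises by at least
$1$ at each purchase in $(0,1)$. The run is covered at $t_1$, so $W(t_1)\ge2$.
Also $W(t_1)<J$, since otherwise level $2$ would go on to contribute at least
$\alpha\theta>\sigma$ to the surplus.

Let $[\tau,\tau+\eta)$ be the cycle containing $t_1$. Put $\delta=t_1-\tau$ and
$S=S(\tau)$. Then $\tau>0$, eagerness gives $S\ge\rho_*$, and the cycle ends
before time $1$, because $t_1+1/\rho_*<1$. Therefore
\begin{equation}\label{len}
0\le\delta\le\eta,\qquad \alpha\delta+S\eta\le1,\qquad \eta<0.463 .
\end{equation}
The budget is convex on $[0,\tau]$ and on $[\tau+\eta,1]$. By Lemma
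\ref{saw}$(i)$, only the cycle containing $t_1$ can contribute negatively to
(\ref{goal}). We multiply all contributions by $e^\tau$, and denote the loss on
this cycle by
\[
\Lambda=\int_0^\eta e^{-u}\big(w(\tau+u)-\half\big)\,du .
\]

\medskip\noindent{\it Two bounds for the loss.} The function
$w(\tau+u)-\alpha\min(u,\delta)$ is convex, so
\begin{equation}\label{tent}
w(\tau+u)\le \frac u\eta+\alpha\Gamma(u),\qquad
\Gamma(u)=\min(u,\delta)-\frac{\delta u}\eta,\qquad
\int_0^\eta\Gamma=\frac{\delta(\eta-\delta)}2 .
\end{equation}
Put $\xi=\eta/2<0.232$, $\kappa=\sinh\xi/\xi$ and $z=\xi-\delta$. Integration,
followed by maximization over $z$, gives
\[
\int_0^\eta e^{\xi-u}\Gamma(u)\,du=\cosh\xi+\kappa z-e^z
\le\cosh\xi+\kappa\ln\kappa-\kappa\le\cosh\xi-1+(\kappa-1)^2\le0.504\,\xi^2 .
\]
Since $0.126\alpha-\frac1{12}<0.116$, Lemma \ref{saw}$(i)$ yields
\begin{equation}\label{L1}
\Lambda\le0.116\,\eta^2e^{-\eta/2}.
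\end{equation}
Using instead $e^{-u}\le1$ and $e^{-\eta/2}\ge\frac34$, we obtain
\begin{equation}\label{L2}
\Lambda\le\frac{\alpha\delta(\eta-\delta)}2-\frac{\eta^2}{16}
\le\Big(\alpha^2-\frac\alpha2\Big)\delta^2\le1.72\,\delta^2 .
\end{equation}

\medskip\noindent{\it Case 1: $[0,\tau)$ consists of at least two cycles.} On the
last two, $W'$ is at most $S+\varphi-1$ and $S+\varphi$ respectively. By
(\ref{len}) their lengths are at least $\eta$ and
$\eta/(1+\varphi\eta)>0.78\eta$. They contribute at least
$(1+0.78^2)\eta^2/12>0.13\eta^2$, which exceeds $\Lambda$ by (\ref{L1}).

\medskip\noindent{\it Case 2: $[0,\tau)$ is a single cycle.} It contributes at
least $\frac{\tau^2}{12}e^{\tau/2}$. We have $\tau\ge1/(S+\varphi)$ and
$S=1+K\varphi$, where $K=d(\tau)-1\ge2$ is an integer.

If $K=2$, then $\tau>0.364$ and $\delta<0.078$, and (\ref{L2}) gives
$\Lambda<0.011<\tau^2/12$.

For $K\ge3$ we use the bound
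\[
\frac\eta\tau\le\frac{1-\alpha\delta}{S\,(t_1-\delta)},
\]
whose right side increases with $\delta$ because $\alpha t_1<1$. If $K=3$, then
$\tau>0.3$, and so $\eta/\tau<0.943$. If $K\ge4$, then (\ref{len}) gives
$\delta\le1/(S+\alpha)<0.204$, so $\tau>0.237$ and $\eta/\tau<0.86$. The function
$\eta^2e^{-\eta/2}$ increases on $[0,1]$. By (\ref{L1}), when $\eta\le r\tau$ it
is therefore enough that
\[
1.392\,r^2\le e^{(1+r)\tau/2}.
\]
For $r=0.943$ and $\tau\ge0.3$, the left side is below $1.24$ and the right side
is above $1.33$. For $r=0.86$ and $\tau\ge0.237$, the left side is below $1.03$
and the right side is above $1.24$. This proves (\ref{goal}).
\end{proof}

\subsection{Recovery of the Reserve}

\begin{lemma}\label{recover}
Suppose that an eager run has $D(t_2)\ge\sigma$ at some time $t_2\le L$ and is
covered on $[t_2,L)$. Then its surplus is at least $\sigma$.
\end{lemma}

\begin{proof}
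Suppose that $D(L)<\sigma$. Shift time so that $0$ is the last time in $[t_2,L]$
with $D=\sigma$, and let $k=\fl{W(0)}$. Just after time $0$ we have $D'=k-X$ and
$D<\sigma$. Hence
\[
k\le X(0)=W(0)-\sigma<k+0.36 .
\]
Since $X(0)<J$, also $k<J$. We shall find a time in $(0,L]$ with $D>\sigma$,
which is a contradiction.

\medskip\noindent{\it Case 1: no level arrives after time $0$.} The quantity
$u=X-k$ increases strictly to $J-k\ge1$, and we use it as a clock. We have
$u'=u+z$, where $z=\varphi N+k-n$ is nonincreasing. While $\fl W=k$, we have
$z\ge\rho_*$ and $dD/du\ge-u/z$. Thus
\[
W-k=u+D\ge u+\sigma-\frac{u^2}{2\rho_*}.
\]
The right side exceeds $1$ at $u=0.36$, so the next purchase occurs at some
$u<0.36$. Let $z_0\ge\rho_*$ be the value of $z$ just before that purchase. From
then until $u=1$ we have $dD/du\ge(1-u)/(z_0+1)$. At $u=1$, therefore,
\[
D-\sigma\ge-\frac{0.36^2}{2z_0}+\frac{0.64^2}{2(z_0+1)}>0 .
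\]

\medskip\noindent{\it Case 2: some level arrives after time $0$.} Then $L>1$. Let
$T\le1$ be maximal such that $D\ge\half$ on $[0,T]$. We claim that
\begin{equation}\label{tenth}
\int_0^Te^{-t}(\half-w)\,dt\ge-\frac1{10}.
\end{equation}
Given this, (\ref{intD}) yields $D(T)-\half\ge e^T(\sigma-0.6)>0$. Hence $T=1$ and
$D(1)>0.7>\sigma$, as required.

To prove (\ref{tenth}), let $\tau_J\in(0,\infty]$ be the time at which $W$ reaches
$J$, and put $\hat w=w+\varphi(t-\tau_J)^+\ge w$. On $[\tau_J,T]$ the function $w$
has slope at least $\alpha$ and stays below $\sigma$, so there
$\hat w<\sigma(1+\varphi/\alpha)<1$. The slope $\rho$ of $\hat w$ is at least
$\rho_*=\alpha+\varphi$ throughout $[0,T]$. Define the nonincreasing function
\[
r(t)=-\half+\sum_{j:\ t-1<a_j\le0}\varphi e^{-a_j}.
\]
Since $X'$ is the sum of $\varphi e^{t-a_j}$ over the active levels,
\[
\rho\ge W'=X'+D-w\ge X'-\half\ge r .
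\]
Put $\psi=e^{-t}/\rho$. By Lemma \ref{saw}$(ii)$, it suffices to show that
$\psi(0)$ and the upward jumps of $\psi$ on $(0,T)$ add up to at most $0.8$.

An upward jump occurs only when a level matures, and such a level has $a_j\le0$.
At any one instant we treat arrivals and purchases first, and then the maturing
levels one at a time. A level maturing at time $t$ lowers $r$ by
$\Delta=\alpha e^{-t}\le\alpha$, say from $r^-$ to $r^+$. It lowers $\rho$ by
$\alpha$, to a value $v\ge\max(\rho_*,r^+)$. The resulting jump of $\psi$ is
$\Delta/(v(v+\alpha))$.

If $r^+\ge\rho_*$, this jump is at most $1/r^+-1/r^-$. Jumps of this kind come
first. Let $r_1$ be the value of $r$ after the last of them, or $r(0)$ if there
is none. Together with $\psi(0)$, they add up to at most $1/\max(\rho_*,r_1)$.
If there are no further jumps, we are done. Otherwise $r_1<\rho_*+\alpha$, and the
remaining values of $\Delta$ add up to at most $r_1+\half$. The total is then at
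most
\[
\frac1{\max(\rho_*,r_1)}+\frac{r_1+\half}{\rho_*(\rho_*+\alpha)} .
\]
This expression increases for $r_1\le\rho_*$. On $[\rho_*,\rho_*+\alpha]$ it is
convex, and it takes the same value $0.7907\ldots$ at both ends. This proves
(\ref{tenth}).
\end{proof}

\begin{theorem}\label{safe}
Let $\alpha\ge\alpha_*$. Every eager run with $D(t_0)\ge\sigma$ has surplus at
least $\sigma$.
\end{theorem}

\begin{proof}
Lowering $\alpha$ lowers $W$ and preserves eagerness, so we may assume
$\alpha=\alpha_*$. Suppose that there is a counterexample, and let $J$ be the
least number of levels in one.

Every counterexample with $J$ levels is covered at each time $t<L$ with
$W(t)\ge1$. For otherwise $k=n(t)$ satisfies $1\le k<J$. Since
$F(x)\ge\varphi_*x$, the head starts with a reserve of at least $\sigma$, so its
surplus is at least $\sigma$. Lemma \ref{split} then produces a $\sigma$-fresh
counterexample with $J-k$ levels, which is impossible.

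Take a counterexample with $J$ levels. If $W(t_0)\ge1$, it contradicts Lemma
\ref{recover}. If $W(t_0)<1$, then Lemma \ref{split}$(ii)$ applies with $k=0$,
$t=t_0$ and $y=\sigma$. Combining it with Lemma \ref{canon}, we obtain a
$\sigma$-canonical counterexample with $J$ levels. This run is covered on
$[0,L)$, so $D(1)\ge\sigma$ by Lemma \ref{first}. Again this contradicts Lemma
\ref{recover}.
\end{proof}

\section{The Optimal Additive Constant and the Ratio for Large Groups}

An input is {\it settled} at time $t$ if every age is $0$ or $1$. Its surplus at
that time is $W(t)-n(t)$. In this section the constants implied by $O(\cdot)$ are
absolute.

\begin{lemma}\label{adv}
There is an absolute constant $C$ with the following property. Let
$0\le\varepsilon\le1$, and suppose that an $(\alpha_*+\varepsilon,c)$-competitive
strategy on $\cD_m$ exists. If an input in $\cD_m$ is settled with $n\ge m-1$ and
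surplus $y$, then
\[
y\ge\sigma-C\,(K^{-1}+\varepsilon K)\qquad\text{for every integer }K\ge1 .
\]
\end{lemma}

\begin{proof}
By Theorem \ref{opt}, $W\ge n$ on every continuation in $\cD_m$. Suppose that
$y<\sigma$, and continue the input with the following round.

First one latecomer skis with the old group: the demand is $n+1$ for a time
$h=(1-y)/\varphi$. We have $h\le1$, since otherwise level $n+1$ would mature
before being bought. At the end of this stage $W$ is an integer and $D=1-F(h)$.
Then $K$ more skiers join, and everyone stays for one unit of time. The input is
now settled again, with some surplus $y'$.

In the second stage $W'$ is at least $K\varphi$, and it is nondecreasing apart
from at most one jump. So both $\psi=e^{-t}/W'$ and its total variation are
$O(1/K)$. By Lemma \ref{saw}$(ii)$ and (\ref{intD}),
\[
y'\le\half+e\big(\half-F(h)\big)+O(K^{-1}+\varepsilon K).
\]
Moreover $h=\theta+(\sigma-y)/\varphi_*-O(\varepsilon)$ and $F'\ge\varphi_*$, so
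$F(h)\ge F(\theta)+\sigma-y-O(\varepsilon)$. With (\ref{ident}) this gives
\[
\sigma-y'\ge e\,(\sigma-y)-C\,(K^{-1}+\varepsilon K)
\]
for an absolute constant $C$. If the asserted bound failed, each round would
multiply $\sigma-y$ by at least $e-1$. After finitely many rounds the surplus
would be negative, a contradiction.
\end{proof}

\begin{theorem}\label{add}
On arbitrary inputs, $BS$ with $\alpha=e/(e-1)$ and $c=\sigma$ satisfies
\[
C_{BS}(T)\le\frac e{e-1}\,C_{OPT}(T)+\sigma .
\]
No deterministic strategy is $(e/(e-1),c)$-competitive on $\cD_1$ with
$c<\sigma$. If $\alpha<e/(e-1)$, none is $(\alpha,c)$-competitive on $\cD_m$ for
any $c$ or $m$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{opt}, Lemma \ref{grow} and Theorem
\ref{safe}. For the second, apply Lemma \ref{adv} at time $0$ with $m=1$ and
$\varepsilon=0$, and let $K\to\infty$. For the third, use the constant demand
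$K\ge m$. By (\ref{intD}),
$e^{-1}(D(1)-\half)\le c+\varepsilon K(1-e^{-1})$. Since $\varepsilon<0$, the
quantity $W(1)-n(1)=D(1)$ is negative for large $K$.
\end{proof}

\begin{theorem}\label{large}
For every $m\ge1$,
\[
\frac e{e-1}\Big(1+\frac\mu m\Big)-O(m^{-3/2})\le\beta_m\le
\frac e{e-1}\Big(1+\frac\mu m\Big).
\]
In particular, $m\big(\beta_m-\frac e{e-1}\big)\to\frac{e\mu}{e-1}=0.8926\ldots$
as $m\to\infty$.
\end{theorem}

\begin{proof}
Take $c=0$ and $\varepsilon=\alpha_*\mu/m$, so that
$\varepsilon m(1-e^{-1})=\mu$. If $BS$ fails on $\cD_m$, consider the run of
negative surplus given by Lemma \ref{grow}. On $[0,1)$ its budget is convex and
$N\ge m$. Lemma \ref{saw}$(i)$ and (\ref{intD}) give
$e^{-1}(D(1)-\half)\ge\mu-\half$, that is, $D(1)\ge\sigma$. Hence $L>1$. Delete
the $n(1)$ mature levels and subtract $n(1)$ from the budget. What remains is an
eager run that starts at time $1$ with a reserve of at least $\sigma$ and has
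negative surplus. This contradicts Theorem \ref{safe} and proves the upper bound.

For the lower bound, suppose that the ratio $\alpha_*+\varepsilon$ is achievable
with $c=0$. By Theorem \ref{add} and the upper bound, we may assume
$0\le\varepsilon\le1/m$. Under the constant demand $m$, the input is settled at
time $1$. By (\ref{intD}) and Lemma \ref{saw}$(ii)$, its surplus $y$ satisfies
\[
e^{-1}(y-\half)\le-\half+O(1/m)+\varepsilon m/\alpha_* .
\]
Lemma \ref{adv} with $K=\lceil\sqrt m\,\rceil$ gives $y\ge\sigma-O(m^{-1/2})$. By
(\ref{ident}), $\varepsilon m/\alpha_*\ge\mu-O(m^{-1/2})$.
\end{proof}

\section{The Modified Golden Section Equation and Small Groups}

\begin{definition}
For $m\ge2$, the {\it modified harmonic-type golden section equation} is
\begin{equation}\label{mod}
\frac1{m\varphi}+\frac1{m\varphi+1}+\cdots+\frac1{m\varphi+m-1}
+\frac{1-\varphi}m=1 .
\end{equation}
On $(0,1]$ its left side decreases strictly from $+\infty$ to a value below $1$.
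We denote its root in $(0,1)$ by $\varphi_m$ and put $\gamma_m=1+\varphi_m$.
\end{definition}

For $m=2$ and $\omega=2\varphi$, equation (\ref{mod}) becomes
$\omega^3+3\omega^2-6\omega-4=0$.

\begin{theorem}\label{lower}
For every $m\ge2$, we have $\beta_m\ge\gamma_m>\alpha_m$.
\end{theorem}

\begin{proof}
Comparison of (\ref{mod}) with (\ref{harm}) gives $\gamma_m>\alpha_m$. Suppose
that a ratio $\alpha<2$ is achievable with $c=0$, so that $W\ge n$ on all of
$\cD_m$. Let $H$ be the left side of (\ref{harm}). Under the constant demand $m$,
the budget needs time $H$ to reach $m$. Hence $H\le1$, and the surplus at time
$1$ is $m\alpha(1-H)$.

Now add one skier at each of the times $1,2,3,\dots$. A surplus $y<1$ must be at
least $1-\varphi$, and one unit of time later it has become
$y'=\alpha\big(1-(1-y)/\varphi\big)$. With $y_*=1-\varphi^2$, this reads
\[
y'-y_*=\frac\alpha\varphi\,(y-y_*).
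\]
A surplus below $y_*$ would therefore become negative after finitely many steps.
Thus $m\alpha(1-H)\ge y_*=\alpha(1-\varphi)$, which is equivalent to
$\varphi\ge\varphi_m$.
\end{proof}

\begin{theorem}\label{small}
For $2\le m\le5$, we have $\beta_m=\gamma_m$, and $BS$ with $\alpha=\gamma_m$ and
$c=0$ is an optimal strategy on $\cD_m$.
\end{theorem}

\begin{proof}
Let $\varphi=\varphi_m$ and $y_*=1-\varphi^2$. Choose $\lambda\in(0,1)$ so that
$\bar F(x)=\frac\varphi\lambda(e^{\lambda x}-1)$ satisfies $\bar F(1)=1$. Put
$\bar D=W-\sum_j\bar F(x_j)$, which also equals the surplus at the end of a run.
We have $\bar F'=\varphi+\lambda\bar F$. Hence, at every covered time of an eager
run with surplus less than $1$,
\begin{equation}\label{bar}
\bar D'=(1-\lambda)(\fl W-n)+\lambda(\bar D-w)\ge p(\bar D)+\lambda(1-w),
\qquad p(u):=1-2\lambda+\lambda u .
\end{equation}
In particular, once $p(\bar D)>0$, the function $\bar D$ increases for as long as
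the run stays covered. Define $q=\varphi(1-\lambda)/2$ and
\[
u_0=1-\bar F(\varphi),\qquad u_1=(e-1)(m\varphi-\half)-m,\qquad
u_2=u_1+p(u_1)-\frac{p(u_1)^2}{4q}.
\]
Table 1 shows that $p(u_0)>0$, $p(u_1)>0$ and $u_2>y_*$ for $2\le m\le5$.

\begin{center}
{\small\bf Table 1: The ratios $\alpha_m$ and $\gamma_m$, and the constants used
in the proof (rounded)}\\[1mm]
\begin{tabular}{c|cc|ccccccc}
\hline
$m$&$\alpha_m$&$\gamma_m$&$\lambda$&$u_0$&$u_1$&$p(u_0)$&$p(u_1)$&$u_2$&$y_*$\\
\hline
2&1.8090&1.8733&0.2651&0.1419&0.1420&0.507&0.507&0.449&0.237\\
3&1.7381&1.8037&0.4221&0.2309&0.2840&0.253&0.276&0.478&0.354\\
4&1.7010&1.7604&0.5250&0.2894&0.3670&0.102&0.143&0.482&0.422\\
5&1.6781&1.7310&0.5972&0.3301&0.4208&0.003&0.057&0.472&0.466\\
\hline
\end{tabular}
\end{center}

\noindent{\it Step 1: every eager $y_*$-fresh run has surplus at least $y_*$.}
Take a counterexample with the fewest levels. By Lemma \ref{canon} we may assume
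that it is canonical. Its heads are $y_*$-fresh, so by Lemma \ref{split} it is
covered on $[0,L)$. Level $1$ has age $\varphi$ at time $0$, so $\bar D(0)=u_0$.
If $J=1$, the surplus is $\alpha(1-\varphi)=y_*$. Thus $J\ge2$ and $L\ge1$. Also
$W(1-\varphi)<J$, since otherwise the surplus would be at least
$\alpha\varphi>y_*$.

Consider the cycle containing the time $1-\varphi$, cut off at time $1$ if
necessary. Its length is $\eta\le1/(1+2\varphi)<\half$, and (\ref{tent}) holds on
it. On the other cycles in $[0,1]$ the budget is convex. Therefore
\[
\int_0^1(1-w)\,dt\ge\frac12-\frac{\alpha\eta^2}8\ge\frac7{16}>\frac{\varphi^2}2 .
\]
Since $\bar F(x)\le x$, we have
$u_0=y_*-\lambda\int_0^\varphi\bar F\ge y_*-\lambda\varphi^2/2$. Now (\ref{bar})
and $p(u_0)>0$ give $\bar D(L)\ge\bar D(1)>y_*$, a contradiction.

\medskip\noindent{\it Step 2: every eager run with $t_0=a_1=\dots=a_m=0$ and
initial budget $0$ has surplus at least $y_*$.} For $J=m$ the surplus is
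$m\alpha(1-H)=y_*$ by (\ref{mod}). Take a counterexample with the fewest levels,
so that $J>m$. For $t\ge1$ we have $n(t)\ge m$, so the corresponding head is a run
of the same kind. By Lemma \ref{split} and Step 1, the counterexample is covered
on $[1,L)$.

Its budget is convex on $[0,1]$, so Lemma \ref{saw}$(i)$ and (\ref{intD}) give
\[
W(1)\ge\varphi\sum_j\big(e^{x_j(1)}-1\big)-\frac{e-1}2 .
\]
Comparing power series, $\varphi(e^x-1)-\bar F(x)\ge qx^2$ for $x\ge0$. With
$x=x_J(1)$, it follows that $\bar D(1)\ge u_1+qx^2$. Since $L-1\ge1-x$,
inequality (\ref{bar}) gives
\[
\bar D(L)\ge u_1+qx^2+p(u_1)(1-x)\ge u_2>y_* ,
\]
a contradiction.

By Step 2, Lemma \ref{grow} and Theorem \ref{opt}, $BS$ is
$(\gamma_m,0)$-competitive on $\cD_m$. Theorem \ref{lower} shows that this ratio
is optimal.
\end{proof}

\begin{corollary}
For all sufficiently large $m$, we have $\beta_m>\gamma_m$.
\end{corollary}

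\begin{proof}
By the trapezoidal rule, uniformly for $\varphi\in[\varphi_*,1]$, the left side
of (\ref{harm}) equals
\[
\ln\Big(1+\frac1\varphi\Big)+\frac1{2m\varphi(1+\varphi)}+O(m^{-2}).
\]
Substituting this into (\ref{mod}) gives
\[
m(\gamma_m-\alpha_*)\to\half+\varphi_*(1-\varphi_*^2)=0.8848\ldots ,
\]
which is smaller than the limit $0.8926\ldots$ in Theorem \ref{large}.
\end{proof}

\noindent{\bf Remark 5.1}\ The two adversaries can be compared through
(\ref{dD}). A single latecomer makes $w$ pass slowly through its largest values,
which drains the reserve. After the purchase $w$ is small, and the reserve
recovers. A large party arriving at that moment slows the recovery by holding the
average of $w$ near $\half$, but it also adds $\varepsilon N$ to $D'$. Large
parties therefore give the adversary nothing more for $2\le m\le5$, whereas they
do when $m$ is large and $\varepsilon$ is small.

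\section{Conclusions and Future Work}

For deterministic leasing of shared, permanent skis in continuous time, we have
obtained the following results.

1)~{\it The cost of indivisibility.} Under arbitrary integer demand, the ratio
$e/(e-1)$ is achievable with an additive term of $0.67475\ldots$ times the price
of one pair, and with no smaller term.

2)~{\it Large groups.} If the group always has at least $m$ members when it skis,
the optimal ratio is $e/(e-1)+(0.8926\ldots)/m+O(m^{-3/2})$. For a fixed group the
coefficient of $1/m$ is $1/2$.

3)~{\it Small groups.} For $2\le m\le5$ the optimal ratio is given exactly by the
modified golden section equation (\ref{mod}). For large $m$ it is not.

\medskip The following questions remain open.

$\bullet$ What is the least $m$ with $\beta_m>\gamma_m$? The restriction $m\le5$
comes from the condition $p(u_0)>0$ in our proof, and we expect equality to hold
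beyond it.

$\bullet$ Is $m^{-3/2}$ the true order of the error term in Theorem \ref{large}?

$\bullet$ What is the optimal ratio when the group has a known maximum size as
well as a known minimum size?

\end{document}
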